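\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\br}{\mathbb{R}}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\w}{\mathbf w}
\newcommand{\uu}{\mathbf u}
\newcommand{\vv}{\mathbf v}
\newcommand{\sa}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\dd}{\mathbf d}
\newcommand{\e}{\mathbf e}
\newcommand{\p}{\mathbf p}
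\newcommand{\q}{\mathbf q}
\newcommand{\om}{\boldsymbol\omega}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\bzeta}{\boldsymbol\zeta}
\newcommand{\grad}{\nabla}
\newcommand{\gradx}{\nabla_{\mathbf x}}
\newcommand{\grady}{\nabla_{\mathbf y}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ECal}{\mathcal E}
\newcommand{\KCal}{\mathcal K}
\newcommand{\RCal}{\mathcal R}
\newcommand{\WCal}{\mathcal W}

\title{\bf On the Necessity and the Price of Timescale Separation\\ in Nonconvex-Strongly-Concave Minimax Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study smooth minimax problems $\min_\x\max_\y f(\x,\y)$ that are nonconvex in $\x$ and strongly concave in $\y$, with condition number $\kappa$. Two-timescale gradient descent ascent (GDA) solves them by making the stepsize of $\y$ equal to $r$ times that of $\x$. We determine what a ratio $r$ allows for \emph{every} method that combines the resulting descent-ascent directions. This covers extragradient, optimistic, momentum and Krylov methods, with adaptive coefficients and random perturbations. If $r<\kappa-1$, no such method has a dimension-free guarantee, even on quadratics, and this threshold is sharp. For every $r\geq20\kappa$, the optimal number of gradient evaluations for finding an $\epsilon$-stationary point of $\Phi(\cdot)=\max_\y f(\cdot,\y)$ is
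$\tilde\Theta(\kappa^{1/2}\min\{r,\kappa^2\}^{1/4}\max\{1,\kappa^3/r^2\}\,\epsilon^{-2})$.
The best ratio is therefore about $\kappa^{3/2}$, with complexity $\tilde\Theta(\kappa^{7/8}\epsilon^{-2})$. For stationarity of the Moreau envelope, the best ratio is about $\kappa$, with complexity $\tilde\Theta(\kappa^{3/4}\epsilon^{-2})$. Thus timescale separation is necessary for all of these methods, and no fixed ratio lets them reach the unrestricted optimum $\tilde\Theta(\kappa^{1/2}\epsilon^{-2})$.
\end{abstract}

\section{Introduction}
This paper concerns the minimax problem
\begin{equation}\label{prob:main}
\min_{\x\in\br^m}\max_{\y\in\br^n}\ f(\x,\y),
\end{equation}
where $f$ is $\ell$-smooth, possibly nonconvex in $\x$, and $\mu$-strongly concave in $\y$. We write $\kappa=\ell/\mu$ and look for an approximate stationary point of $\Phi(\cdot)=\max_\y f(\cdot,\y)$. Problems of this type arise in distributionally robust training~\citep{Sinha}, and they are a common model for the optimization of generative adversarial networks.

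The simplest algorithm for~\eqref{prob:main} is \emph{gradient descent ascent} (GDA) with stepsizes $\eta_\x$ and $\eta_\y$. In terms of $\z=(\x,\y)$ and the \emph{ratio} $r=\eta_\y/\eta_\x$, it is the iteration $\z\leftarrow\z-\eta_\x F_r(\z)$, where
\begin{equation}\label{eq:field}
F_r(\z)=\big(\gradx f(\z),\,-r\grady f(\z)\big).
\end{equation}
With $r=1$ the iterates may cycle or diverge. \citet{Heusel} advocated unequal stepsizes as a remedy, and \citet{LJJ} proved that GDA with $r=\Theta(\kappa^2)$ finds an $\epsilon$-stationary point in $O(\kappa^2\epsilon^{-2})$ steps. They suggested that unequal stepsizes reflect the asymmetry between the two players.

There is a second remedy for cycling: keep the vector field and follow it more carefully, using extrapolation, optimism or momentum~\citep{Korpelevich,Daskalakis,Azizian}. For convex-concave problems this is enough, with $r=1$. For problem~\eqref{prob:main}, the known negative results about the ratio treat GDA and a few close relatives, one update rule at a time. They do not tell us whether a large ratio is required by the problem or only by the update rule. This leads to the question: \textit{Is timescale separation necessary for every way of following the descent-ascent field, and what is the best complexity that a given ratio allows?}

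\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.35}
\caption{Gradient complexity of problem~\eqref{prob:main}, as a multiple of $\epsilon^{-2}$. Smoothness and initialization parameters are omitted. ``All'' refers to the methods of Definition~\ref{def:method}, and $\infty$ means that no dimension-free bound exists.}\label{tab:results}
\begin{tabular}{|c|c|c|c|c|}\hline
 & Ratio & Methods & Gradient of $\Phi$ & Moreau envelope\\ \hline\hline
\citet{LJJ} & $\Theta(\kappa^2)$ & GDA & $O(\kappa^2)$ & $O(\kappa^2)$\\ \hline
\citet{Mahdavinia} & $\Theta(\kappa^2)$ & EG, OGDA & $O(\kappa^2)$ & $O(\kappa^2)$\\ \hline
\citet{Zhang} & -- & Unrestricted & $\tilde\Theta(\kappa^{1/2})$ & $\tilde O(\kappa^{1/2})$\\ \hline\hline
 & $r<\kappa-1$ & All & $\infty$ & $\infty$\\ \cline{2-5}
 & $20\kappa\leq r\leq\kappa^{3/2}$ & All & $\tilde\Theta(\kappa^{7/2}r^{-7/4})$ & $\tilde\Theta(\kappa^{1/2}r^{1/4})$\\ \cline{2-5}
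\textbf{This paper} & $\kappa^{3/2}\leq r\leq\kappa^2$ & All & $\tilde\Theta(\kappa^{1/2}r^{1/4})$ & $\tilde\Theta(\kappa^{1/2}r^{1/4})$\\ \cline{2-5}
 & $r\geq\kappa^2$ & All & $\tilde\Theta(\kappa)$ & $\tilde\Theta(\kappa)$\\ \cline{2-5}
 & Best $r$ & All & $\tilde\Theta(\kappa^{7/8})$ & $\tilde\Theta(\kappa^{3/4})$\\ \hline
\end{tabular}
\end{table}

\paragraph{Our results:} We answer both parts of the question for \emph{ratio-$r$ methods}, whose iterates are linear combinations of past values of $F_r$ and of Gaussian vectors. If $r<\kappa-1$, there are quadratic problems on which these methods need a number of steps proportional to the dimension to halve $\|\grad\Phi\|$. If $r>\kappa-1$, GDA itself has a dimension-free rate. In particular, all single-timescale methods fail as soon as $\kappa>2$. For every $r\geq20\kappa$, we prove upper and lower bounds that match up to logarithmic factors; see Table~\ref{tab:results}. Optimizing over $r$ gives the exponents $7/8$ and $3/4$ for the two standard notions of stationarity. The lower bounds allow the coefficients to be chosen with full knowledge of $f$, while the upper bounds use coefficients fixed in advance.

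\paragraph{Main techniques:} The usual lower bounds hide \emph{coordinates} from the algorithm. Such arguments apply equally to all first-order methods, so they cannot prove more than $\kappa^{1/2}\epsilon^{-2}$. We instead confine the iterates to subspaces that mix the two players. Below the threshold, an arbitrary affine vector field can be planted, up to scale, on the invariant subspace $\{\y=\sqrt r\,\x\}$. Above it, we chain together quadratic games whose spectra lie on a cross in the complex plane, and we estimate the delay in each game by a conformal map. A hyperbolic rotation between $\x$ and $\y$ then enlarges $\grad\Phi$ without changing the dynamics. The matching algorithm regularizes and accelerates both players with the same coefficients.

\paragraph{Notation.} Vectors are written in bold. The symbol $\|\cdot\|$ is the Euclidean norm for variables, including variables arranged as matrices, and the operator norm for Hessians and other linear maps. The letter $C$ stands for a positive absolute constant that may change from line to line. The symbols $\tilde O$ and $\tilde\Theta$ hide logarithmic factors, which in our results are powers of $\log r$.

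\section{Related Work}
\paragraph{Two-timescale methods.} \citet{LJJ} gave the first nonasymptotic analysis of two-timescale GDA for nonconvex-(strongly)-concave problems, with $\y$ restricted to a bounded set. \citet{Mahdavinia} obtained the same rates for the extragradient (EG) and optimistic (OGDA) methods, together with a lower bound $\Omega(\kappa\epsilon^{-2})$ for these three algorithms. \citet{JNJ} and \citet{Fiez} related large ratios to the local stability of minimax points. Closest to our threshold result is the work of \citet{Li22}. They showed that a ratio of order $\kappa$ is necessary and sufficient for local convergence of GDA, and left its necessity for EG open. When strong concavity is weakened to a Polyak--\L{}ojasiewicz condition, \citet{Ha} showed that GDA with a fixed ratio and nonincreasing stepsizes needs $r=\Omega(\kappa^2)$, and found its complexity. Each of these lower bounds is specific to an update rule.

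\paragraph{Unrestricted first-order methods.} If the two partial gradients can be used separately, the complexity of~\eqref{prob:main} is $\tilde\Theta(\kappa^{1/2}\epsilon^{-2})$~\citep{LJJb,Zhang,Li21}. \citet{Wu} proved the lower bound for arbitrary randomized algorithms. The optimal algorithms regularize the players differently, and so does smoothed GDA~\citep{Yang22}. The lower bounds, like ours, place slow quadratic blocks between the links of a nonconvex chain in the style of \citet{Carmon}.

\paragraph{Operator methods and matrix iterations.} Methods for variational inequalities use only the vector field. Their guarantees rest on monotonicity or on relaxations such as the weak Minty condition~\citep{Diakonikolas}. For linear fields, it is classical that cyclic shifts make Krylov methods stagnate~\citep{Nachtigal}, and that convergence rates are governed by the Green's function of the spectrum~\citep{Driscoll}. \citet{Azizian} brought this viewpoint to games, and \citet{Kim} studied cross-shaped spectra. We use these tools. Our task is to realize the bad spectra within problem~\eqref{prob:main}, to make the delay visible in $\x$ alone, and to match the resulting bound on nonquadratic problems.

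Our algorithm is assembled from Nesterov's method~\citep{Nesterov}, the accelerated proximal point method~\citep{Guler}, the damped proximal point method for games~\citep{Grimmer}, and projective integration~\citep{Gear}. The idea of regularizing until the players are weakly coupled is due to \citet{WangLi}.

\section{Preliminaries}\label{sec:prelim}
We place the initial point at the origin and assume the following throughout.
\begin{assumption}\label{ass:main}
The function $f:\br^m\times\br^n\to\br$ satisfies:
\begin{enumerate}
\item $\grad f$ is $\ell$-Lipschitz, $f(\x,\cdot)$ is $\mu$-strongly concave, and $\kappa=\ell/\mu>1$.
\item The initial gap $(\Phi(0)-\inf\Phi)+(\Phi(0)-f(0,0))$ is at most $\Delta$.
\end{enumerate}
\end{assumption}
Let $\y^\star(\x)$ be the maximizer of $f(\x,\cdot)$. Let $\Phi_{1/2\ell}(\x)=\min_\w\{\Phi(\w)+\ell\|\w-\x\|^2\}$ be the Moreau envelope. The next lemma collects standard facts; see \citet[Sections~3 and~4]{LJJ} and \citet{Davis}.
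\begin{lemma}\label{lem:basic}
The function $\Phi$ is $(1+\kappa)\ell$-smooth and $\ell$-weakly convex, with $\grad\Phi(\x)=\gradx f(\x,\y^\star(\x))$. For every $\z=(\x,\y)$,
\[
\tfrac\mu2\|\y-\y^\star(\x)\|^2\leq\Phi(\x)-f(\z)\leq\tfrac1{2\mu}\|\grady f(\z)\|^2,\qquad
\|\grad\Phi(\x)-\gradx f(\z)\|\leq\kappa\|\grady f(\z)\|.
\]
The minimizer $\hat\x$ in the definition of $\Phi_{1/2\ell}(\x)$ satisfies $\grad\Phi_{1/2\ell}(\x)=2\ell(\x-\hat\x)=\grad\Phi(\hat\x)$. Moreover, $\|\grad\Phi_{1/2\ell}(\x)\|\leq2\|\grad\Phi(\x)\|$.
\end{lemma}

\paragraph{Objectives in this paper.} We use the two notions of stationarity of $\Phi$ considered by \citet{LJJ}, and we measure their cost over the following class of methods.
\begin{definition}
A point $\x$ is \emph{$\epsilon$-stationary} if $\|\grad\Phi(\x)\|\leq\epsilon$. It is \emph{$\epsilon$-Moreau-stationary} if $\|\grad\Phi_{1/2\ell}(\x)\|\leq\epsilon$.
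\end{definition}
\begin{definition}\label{def:method}
Let $\bxi_0,\bxi_1,\ldots$ be independent centered Gaussian vectors with covariance $\operatorname{diag}(I_m,rI_n)$. A \emph{ratio-$r$ method} generates points $\z_t=(\x_t,\y_t)$ such that
\[
\z_t\in\spn\{F_r(\z_0),\ldots,F_r(\z_{t-1}),\ \bxi_0,\ldots,\bxi_t\},\qquad t=0,1,2,\ldots
\]
The coefficients may depend on $f$, on the Gaussian vectors and on any other randomness.
\end{definition}
\begin{definition}
The complexity $N_r(\epsilon)$ is the least $K$ with the following property: for every $f$ satisfying Assumption~\ref{ass:main}, in every dimension, some ratio-$r$ method has an $\epsilon$-stationary point among $\x_0,\ldots,\x_K$ with probability at least $1/2$. It is $\infty$ if there is no such $K$. The complexity $\widehat N_r(\epsilon)$ is defined in the same way for Moreau stationarity.
\end{definition}
\begin{remark}
The class contains simultaneous GDA, EG and OGDA with ratio $r$, under any stepsize schedule, including adaptive and negative stepsizes. It is closed under momentum, anchoring, averaging and Anderson acceleration applied to $\z$. The Gaussian vectors account for random initialization, restarts and injected noise.
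\end{remark}

It is convenient to absorb the ratio into the variables. We call
\begin{equation}\label{eq:normalized}
g(\x,\y)=\tfrac1\ell f(\x,\sqrt r\,\y),\qquad F=(\gradx g,-\grady g)
\end{equation}
the \emph{normalized} objective and field. Dividing $\y$ by $\sqrt r$ turns ratio-$r$ methods for $f$ into ratio-$1$ methods for $g$. The next proposition shows that our lower bounds also cover algorithms with no span restriction, provided that they are not told which directions belong to which player.
\begin{proposition}\label{prop:blackbox}
Let $U$ be a uniformly random orthogonal matrix of size $m+n$. Suppose that a randomized algorithm knows $f$ but not $U$, and chooses $\w_0,\w_1,\ldots$ using the oracle $\w\mapsto(UF(U^\top\w),\,g(U^\top\w))$. Then, on an enlarged probability space, the points $U^\top\w_t$ form a ratio-$1$ method for $g$.
\end{proposition}

\section{Main Results}\label{sec:results}
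We first identify the ratios that admit a dimension-free guarantee. We then determine the optimal complexity as a function of the ratio.

\subsection{The threshold for timescale separation}\label{sec:threshold}
\begin{theorem}[Necessity]\label{thm:threshold}
Let $0<r<\kappa-1$ and $\lambda=\min\{\ell,\ \mu(\kappa-1-r)^2/(4r+4)\}$. For every $K\geq1$, there is a quadratic $f$ in dimension $O(K)$ that satisfies Assumption~\ref{ass:main} and has the following property. With probability at least $0.9$, every ratio-$r$ method satisfies, for all $t\leq K$,
\[
\|\grad\Phi(\x_t)\|\geq\tfrac12\|\grad\Phi(0)\|=\tfrac12\sqrt{\lambda\Delta},\qquad
\|\grad\Phi_{1/2\ell}(\x_t)\|\geq\tfrac13\sqrt{\lambda\Delta}.
\]
In dimension $O(K^3)$, one can also require $\grad^2\Phi=\lambda I$ and $\grad^2_{\y\y}f=-\mu I$. In particular, $N_r(\epsilon)=\widehat N_r(\epsilon)=\infty$ whenever $\epsilon<\frac13\sqrt{\lambda\Delta}$.
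\end{theorem}
The constant $\kappa-1$ cannot be increased.
\begin{proposition}\label{prop:gda}
Under Assumption~\ref{ass:main}, let $r>\kappa-1$. There are positive numbers $\eta$ and $C_{\kappa,r}$, depending only on $\kappa$ and $r$, such that GDA from the origin with $\eta_\x=\eta/\ell$ and $\eta_\y=r\eta_\x$ satisfies $\sum_{t\geq0}\|\grad\Phi(\x_t)\|^2\leq C_{\kappa,r}\,\ell\Delta$.
\end{proposition}
\begin{remark}
In the second instance of Theorem~\ref{thm:threshold}, the inner and outer problems are both perfectly conditioned. One ascent step in $\y$ followed by one descent step in $\x$ finds the minimizer of $\Phi$ exactly. The failure is caused entirely by the ratio.

The same instance answers the question of \citet{Li22} about EG. The Jacobian of $F_r$ has $d\geq3$ eigenvalues equally spaced on a circle around the origin (Appendix~\ref{app:threshold}). One EG step multiplies the error by a quadratic polynomial $P$ of the Jacobian with $P(0)=1$, and the mean of $P$ over these eigenvalues is $1$. Hence, for $r<\kappa-1$, the EG iteration has spectral radius at least one for every stepsize.
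\end{remark}

\subsection{The optimal complexity at each ratio}\label{sec:complexity}
Define
\[
\Gamma_r=\kappa^{1/2}\min\{r,\kappa^2\}^{1/4},\qquad A_r=\max\{1,\ \kappa^{3/2}/r\}.
\]
Algorithm~\ref{alg:main} is an inexact proximal point method for the normalized field. Its subroutine $\textsc{Halve}(\w,\uu)$ returns a point whose distance to the solution of $F(\z)+2(\z-\w)=0$ is at most half that of $\uu$. The subroutine is constructed in Appendix~\ref{app:upper}.

\begin{algorithm}[t]
\caption{Proximal Descent Ascent with Ratio $r$ (normalized variables)}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input:} $\ell$, $\kappa$, a ratio $r\geq20\kappa$, a number of stages $T$, and $\z_0=0$.
\FOR{$k=0,1,\ldots,T-1$}
\STATE Starting from $\uu=\z_k$, apply $\uu\leftarrow\textsc{Halve}(\z_k,\uu)$ a total of $\lceil\log_2(2r^2)\rceil$ times.
\STATE $\z_{k+1}\leftarrow\uu$.
\ENDFOR
\STATE \textbf{Return:} one of $\x_1,\ldots,\x_T$, chosen uniformly.
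\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper bound]\label{thm:upper}
Under Assumption~\ref{ass:main}, let $r\geq20\kappa$. Algorithm~\ref{alg:main} is a ratio-$r$ method whose coefficients depend only on $\ell$, $\kappa$ and $r$. Each stage uses $O(\Gamma_r\log^6r)$ gradient evaluations, and
\[
\sum_{k\geq1}\|\grad\Phi_{1/2\ell}(\x_k)\|^2\leq C\ell\Delta,\qquad
\sum_{k\geq1}\|\grad\Phi(\x_k)\|^2\leq CA_r^2\,\ell\Delta.
\]
Thus $\widehat N_r(\epsilon)=\tilde O(\Gamma_r\ell\Delta\epsilon^{-2})$ and $N_r(\epsilon)=\tilde O(\Gamma_rA_r^2\ell\Delta\epsilon^{-2})$ for $\epsilon^2\leq\ell\Delta$.
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
There are absolute constants $c_\star>0$ and $\kappa_0$ such that, for $\kappa\geq\kappa_0$, $r\geq\kappa/4$ and $\epsilon^2\leq c_\star\ell\Delta$,
\[
\widehat N_r(\epsilon)\geq c_\star\,\Gamma_r\,\frac{\ell\Delta}{\epsilon^2},\qquad
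N_r(\epsilon)\geq c_\star\,\frac{\Gamma_rA_r^2}{\log^4(2A_r)}\cdot\frac{\ell\Delta}{\epsilon^2}.
\]
\end{theorem}

\begin{corollary}[Best ratio]\label{cor:best}
If $\kappa$ and $\ell\Delta/\epsilon^2$ exceed an absolute constant, then
\[
\inf_{r>0}N_r(\epsilon)=\tilde\Theta\Big(\frac{\kappa^{7/8}\ell\Delta}{\epsilon^2}\Big),\qquad
\inf_{r>0}\widehat N_r(\epsilon)=\tilde\Theta\Big(\frac{\kappa^{3/4}\ell\Delta}{\epsilon^2}\Big).
\]
These orders are attained at $r=\kappa^{3/2}$ and $r=20\kappa$, respectively. The lower bounds hold without logarithmic factors.
\end{corollary}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper}. If $r\leq\kappa/4$ and $\kappa\geq4$, then $\lambda\geq\ell/8$ in Theorem~\ref{thm:threshold}, so both complexities are infinite. If $r\geq\kappa/4$, then $\Gamma_r\geq\kappa^{3/4}/2$ and $\Gamma_r\geq\kappa^{7/8}A_r^{-1/4}$. Now apply Theorem~\ref{thm:lower} and note that $A^{7/4}/\log^4(2A)$ is bounded away from zero for $A\geq1$.
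\end{proof}

\subsection{Discussions}
By Theorem~\ref{thm:threshold} and Proposition~\ref{prop:blackbox}, no generic solver for the equation $(\gradx f,-\grady f)=0$ has a dimension-free rate on problem~\eqref{prob:main} when $\kappa>2$. Consequently, no relaxation of monotonicity that gives such solvers a dimension-free rate can cover this problem class. An algorithm must know which player is which.

The results also measure how much of this knowledge a ratio conveys. At the ratio $\kappa^2$ of \citet{LJJ}, the best update rule improves $\kappa^2$ to $\kappa$, and no further. To beat $\kappa^{7/8}$, an algorithm must leave the span in Definition~\ref{def:method}. Alternating updates, time-varying ratios, one-sided regularization, coordinatewise scaling and products with the transposed Jacobian all do so, and our lower bounds do not apply to them.

Our results have three further limits. We take $\y$ to be unconstrained, because a projection acting on $\y$ alone can itself be used to separate the players. We do not classify the single value $r=\kappa-1$, and we do not give matching bounds for $\kappa-1<r<20\kappa$. Finally, Algorithm~\ref{alg:main} has several nested loops and is meant to show that the lower bound is tight.

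\section{Overview of Proofs}
We outline the ideas here. The appendices contain the complete arguments.

\subsection{Below the threshold}
For an affine map $V$, consider
\[
f(\x,\y)=-\tfrac\mu2\|\sqrt r\,\x-\y\|^2+\langle\sqrt r\,\x-\y,\,V(\x)\rangle,\qquad\Phi(\x)=\tfrac1{2\mu}\|V(\x)\|^2.
\]
On the subspace $\{\y=\sqrt r\,\x\}$ we have $F_r=\sqrt r\,(V(\x),\sqrt r\,V(\x))$. The subspace is therefore invariant, and on it the method sees only $V$. The first term of $f$ has smoothness constant $\mu(r+1)$, so there is room for a nonconstant $V$ exactly when $r<\kappa-1$. We choose a $V$ on which Krylov methods stagnate.

\subsection{The lower bound above the threshold}
The normalized objective has curvature at most $1$ in $\x$, coupling at most $\sqrt r$, and curvature between $\nu=r/\kappa$ and $r$ in $\y$. For $r\leq\kappa^2$ and up to constants, its Jacobian can have eigenvalues anywhere on the cross $[1,r]\cup(\nu+i[-\sqrt r,\sqrt r])$. A polynomial with $P(0)=1$ needs degree about $r^{3/4}\nu^{-1/2}=\Gamma_r$ to be small on this cross. By duality, there is a quadratic game in which an input changes an output at equilibrium, but cannot affect it during the first $\Omega(\Gamma_r)$ steps. We connect $\Theta(\ell\Delta\epsilon^{-2})$ such games, so that each output switches on the next input.

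The factor $A_r^2$ comes from a symmetry. Linear maps that preserve $\|\x\|^2-\|\y\|^2$ preserve descent-ascent dynamics, but they change $\Phi$. We use one to move a fraction $\nu^{-1/2}$ of the primal gradient into $\grady g$. This displaces $\y$ from the best response by a fraction $\nu^{-3/2}$, and the coupling turns the displacement into a gradient of $\Phi$ that is $\sqrt r\,\nu^{-3/2}=\kappa^{3/2}/r$ times the original one. The new gradient points along variables that the method cannot usefully move. The chain can then be made about $A_r^2$ times longer.

\subsection{The upper bound}
Proximal steps on both players decrease the potential $2\Phi-g$ by a constant multiple of $\|\gradx g\|^2+\nu\|\grady g\|^2$. This yields the factor $A_r^2$. It remains to solve $F(\z)+c(\z-\w)=0$ for $c=2$.

When $c$ is a large multiple of $\sqrt r$, the field is close to a gradient, and Nesterov's method needs $\tilde O(r^{1/4})$ steps. Plain proximal steps lower $c$ to $\nu$ at the cost of a factor $\sqrt r/\nu$. Below $\nu$, strong concavity absorbs the errors caused by applying momentum to $\y$, so accelerated proximal steps lower $c$ to $2$ at the cost of a factor $\sqrt\nu$. The product is $r^{3/4}\nu^{-1/2}$. For $r\gg\kappa^2$, a gap in the spectrum lets us skip the scales between $\kappa$ and $\nu$.

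\section{Conclusion}
For methods that follow the descent-ascent field with a fixed ratio $r$, dimension-free guarantees on nonconvex-strongly-concave problems are impossible when $r<\kappa-1$ and possible when $r>\kappa-1$. We determined the optimal complexity at every ratio $r\geq20\kappa$ up to logarithmic factors. The best ratios give $\tilde\Theta(\kappa^{7/8}\epsilon^{-2})$ for stationarity of $\Phi$ and $\tilde\Theta(\kappa^{3/4}\epsilon^{-2})$ for stationarity of its Moreau envelope. It remains open whether a single-loop method attains these rates, and what the corresponding picture is for alternating updates.

\newpage
\appendix

\section{Proof of Technical Lemmas}
\subsection{Proof of Proposition~\ref{prop:blackbox}}
Put $\z_t=U^\top\w_t$ and $\mathcal S_t=\spn\{\z_s,F(\z_s):s<t\}$. We construct the $\bxi_t$ inductively. The \emph{past} at time $t$ consists of the random seed of the algorithm and of $\w_s,\z_s,UF(\z_s),\bxi_s$ for $s<t$. It determines $\w_t$ and the restriction of $U$ to $\mathcal S_t$. The induction hypothesis is that, given the past, $U$ is uniform among the orthogonal matrices with this restriction.

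Let $\w^\perp$ be the component of $\w_t$ orthogonal to $U\mathcal S_t$. If $\w^\perp=0$, let $\bxi_t$ be a fresh standard Gaussian vector. Otherwise $U^\top\w^\perp/\|\w^\perp\|$ is conditionally uniform on the unit sphere of $\mathcal S_t^\perp$. Multiply it by an independent chi variable with $\dim\mathcal S_t^\perp$ degrees of freedom, add an independent standard Gaussian vector in $\mathcal S_t$, and call the result $\bxi_t$. In both cases $\bxi_t$ is standard Gaussian and independent of the past, and $\z_t\in\mathcal S_t+\spn\{\bxi_t\}$.

Revealing $\z_t$, $\bxi_t$ and then $UF(\z_t)$ discloses only the restriction of $U$ to $\mathcal S_{t+1}$, so the hypothesis persists. Induction also gives $\mathcal S_t\subseteq\spn\{\bxi_s,F(\z_s):s<t\}$, which proves the claim. \qed

\subsection{A Lemma on the Gaussian Vectors}
In our hard instances the variable $\z$ is a matrix with $n_0$ columns, and each row belongs entirely to one player. Fix a unit vector $\om\in\br^{n_0}$. Let $\ECal\subseteq\br^{n_0}$ be the span of all rows of $\bxi_0,\ldots,\bxi_K$, and let $P_\ECal$ be the orthogonal projection onto it. We write $[\ECal]$ for the space of matrices, of the height required by the context, whose rows all lie in $\ECal$. Left multiplication by any matrix preserves $[\ECal]$.
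\begin{lemma}\label{lem:rows}
Suppose that $\z$ has $d_0$ rows and $n_0\geq10d_0(K+1)/\delta^2$. Then $\|P_\ECal\om\|\leq\delta$ with probability at least $0.9$.
\end{lemma}
\begin{proof}
The law of $\ECal$ is rotation invariant and $\dim\ECal\leq d_0(K+1)$. Hence $\mathbb E\|P_\ECal\om\|^2\leq d_0(K+1)/n_0$, and Markov's inequality applies.
\end{proof}

\section{Proof of the Results in Section~\ref{sec:threshold}}\label{app:threshold}
\subsection{Proof of Theorem~\ref{thm:threshold}}
Let $\e_1,\ldots,\e_d$ be the standard basis of $\br^d$. Take either $d=2$ and $S=\e_1\e_2^\top$, or $d=K+2$ and $S$ the cyclic shift $\e_j\mapsto\e_{j+1}$. In both cases
\[
\|S\|=1,\qquad S\e_d=\e_1,\qquad S^\top\e_1=\e_d,\qquad\e_d^\top S^j\e_1=0\quad(0\leq j\leq K).
\]
Let $\x,\y\in\br^{d\times n_0}$ with $n_0=80d(K+1)$. The total dimension is $O(K)$ or $O(K^3)$, respectively. With $R=\sqrt{\Delta/\lambda}$ and $V(\x)=S\x-R\,\e_1\om^\top$, define
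\[
f(\x,\y)=-\tfrac\mu2\|\sqrt r\,\x-\y\|^2+\sqrt{\lambda\mu}\,\langle\sqrt r\,\x-\y,\,V(\x)\rangle.
\]
The map $(\x,\y)\mapsto\sqrt r\,\x-\y$ has norm $\sqrt{r+1}$, so
\[
\|\grad^2f\|\leq\mu(r+1)+2\sqrt{\lambda\mu(r+1)}\leq\mu(r+1)+\mu(\kappa-1-r)=\ell.
\]
Also $\grad^2_{\y\y}f=-\mu I$ and $\Phi(\x)=\frac\lambda2\|V(\x)\|^2$. Since $f(0,0)=\inf\Phi=0$ and $\Phi(0)=\Delta/2$, Assumption~\ref{ass:main} holds. We have $\|\grad\Phi(0)\|=\lambda R=\sqrt{\lambda\Delta}$. For the cyclic shift, $\grad^2\Phi=\lambda I$.

Direct differentiation gives
\begin{equation}\label{eq:diagonal}
F_r(\x,\sqrt r\,\x)=\sqrt{r\lambda\mu}\,\big(V(\x),\sqrt r\,V(\x)\big).
\end{equation}
In particular, the eigenvalues of $\sqrt{r\lambda\mu}\,S$ are eigenvalues of the Jacobian of $F_r$. The field $F_r$ is affine, and its linear part acts by left multiplication, so this linear part preserves $[\ECal]$. By~\eqref{eq:diagonal} and induction, for $t\leq K$,
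\[
\z_t\in\big\{(\vv\om^\top,\sqrt r\,\vv\om^\top):\ \vv\in\spn\{S^j\e_1:j<t\}\big\}+[\ECal].
\]
Hence the last row of $\x_t$ lies in $\ECal$. The last row of $\grad\Phi(\x_t)=\lambda S^\top V(\x_t)$ is $\lambda(\e_d^\top\x_t-R\,\om^\top)$. By Lemma~\ref{lem:rows} with $d_0=2d$ and $\delta=1/2$, with probability at least $0.9$,
\[
\|\grad\Phi(\x_t)\|\geq\lambda R\operatorname{dist}(\om,\ECal)\geq\lambda R/2\qquad\text{for all }t\leq K.
\]
Finally, $\Phi$ is $\lambda$-smooth with $\lambda\leq\ell$. Lemma~\ref{lem:basic} gives $\|\grad\Phi(\x)\|\leq\|\grad\Phi(\hat\x)\|+\ell\|\x-\hat\x\|=\frac32\|\grad\Phi_{1/2\ell}(\x)\|$, which proves the second bound. \qed

\subsection{Proof of Proposition~\ref{prop:gda}}
We use a potential of the mixed type introduced by \citet{Brayton}. By scaling, assume $\ell=1$. Put $k=\kappa-1$, $\tau=1-k/r\in(0,1)$, $s=1-\tau/2$ and $s'=s(\kappa+1)/k$. Define
\[
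\Psi=f+\tfrac s2\|\gradx f\|^2+\tfrac{s'r}2\|\grady f\|^2.
\]
Since $s'r=s(\kappa+1)/(1-\tau)\geq\kappa$, Lemma~\ref{lem:basic} gives $\Psi\geq\inf\Phi$.

One GDA step is $\z^+=\z+\eta\vv$, where $\vv=(\sa,\bb)=(-\gradx f(\z),\,r\grady f(\z))$. There is a symmetric matrix $H$ with $\|H\|\leq1$ and $H_{\y\y}\preceq-I/\kappa$ such that $\grad f(\z^+)-\grad f(\z)=\eta H\vv$. If $f$ is twice continuously differentiable, take the average Hessian on the segment. In general, mollify $f$ and pass to a convergent subsequence of these matrices. Expanding $\Psi$ gives
\[
\Psi(\z^+)-\Psi(\z)\leq\eta D+\tfrac{\eta^2}2(1+s'r)\|\vv\|^2,
\]
where
\[
D=-\|\sa\|^2+\tfrac1r\|\bb\|^2-s\,\sa^\top H_{\x\x}\sa+(s'-s)\,\sa^\top H_{\x\y}\bb+s'\,\bb^\top H_{\y\y}\bb.
\]
Let $\w=(\sa,-\bb/k)$. Using $s'-s=2s/k$ and $s'+s/k^2=s\kappa^2/k^2$, we obtain
\begin{align*}
D&=-\|\sa\|^2+\tfrac1r\|\bb\|^2-s\,\w^\top H\w+\tfrac{s\kappa^2}{k^2}\,\bb^\top H_{\y\y}\bb\\
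&\leq-(1-s)\|\sa\|^2+\big(\tfrac1r+\tfrac s{k^2}-\tfrac{s\kappa}{k^2}\big)\|\bb\|^2=-\tfrac\tau2\big(\|\sa\|^2+\tfrac1k\|\bb\|^2\big).
\end{align*}
Choose $\eta=\tau/(2(1+s'r)\max\{1,k\})$. Then each step decreases $\Psi$ by at least $\frac{\eta\tau}4(\|\gradx f\|^2+\frac{r^2}k\|\grady f\|^2)$.

Smoothness gives $\|\grady f(0)\|^2\leq2\Delta$ and $\|\grad\Phi(0)\|^2\leq2(1+\kappa)\Delta$. With Lemma~\ref{lem:basic}, this bounds $\Psi(0)-\inf\Phi$ by $\Delta$ times a function of $\kappa$ and $r$. Summing the decreases and using $\|\grad\Phi\|\leq\|\gradx f\|+\kappa\|\grady f\|$ finishes the proof. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
\subsection{Setup and Choice of Parameters}
We work with the normalized objective~\eqref{eq:normalized}. We assume $\ell=1$, so that $\Phi(\cdot)=\max_\y g(\cdot,\y)$. The function $g(\x,\cdot)$ is $\nu$-strongly concave, where $\nu=r/\kappa\in[20,r]$. The gradient $\gradx g$ is $1$-Lipschitz in $\x$ and $\sqrt r$-Lipschitz in $\y$. The gradient $\grady g$ is $\sqrt r$-Lipschitz in $\x$ and $r$-Lipschitz in $\y$. The field $F$ is $r$-Lipschitz.

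For $c\geq2$ and an anchor $\w=(\w^\x,\w^\y)$, put
\[
h(\z)=g(\z)+\tfrac c2\|\x-\w^\x\|^2-\tfrac c2\|\y-\w^\y\|^2,\qquad H(\z)=(\gradx h,-\grady h)=F(\z)+c(\z-\w).
\]
The function $h$ is $(c-1)$-strongly convex in $\x$ and $(c+\nu)$-strongly concave in $\y$. Thus $H$ is $(c-1)$-strongly monotone and has a unique zero $\z^\star=(\x^\star,\y^\star)$. A \emph{$c$-solver} takes any anchor $\w$ and any point $\z_0$, and returns $\z$ with $\|\z-\z^\star\|\leq\frac12\|\z_0-\z^\star\|$. Its \emph{cost} is the number of evaluations of $F$. Every solver below forms fixed linear combinations of its inputs and of values of $F$.

For $\beta>0$, let $\RCal_\beta(\uu)$ be the zero of $H(\cdot)+\beta(\cdot-\uu)$. By strong monotonicity, $\RCal_\beta$ is nonexpansive and
\begin{equation}\label{eq:resolvent}
\|\RCal_\beta(\uu)-\z^\star\|\leq\tfrac\beta{\beta+c-1}\|\uu-\z^\star\|,\qquad\|\RCal_\beta(\uu)-\uu\|\leq\|\uu-\z^\star\|.
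\end{equation}
Finding $\RCal_\beta(\uu)$ is a problem of the same form, with parameter $c+\beta$ and anchor $(c\w+\beta\uu)/(c+\beta)$. To compute it \emph{to accuracy $\theta$} means to apply a $(c+\beta)$-solver $\lceil\log_2(1/\theta)\rceil$ times, starting from $\uu$. By~\eqref{eq:resolvent}, the result is within $\theta\|\uu-\z^\star\|$ of $\RCal_\beta(\uu)$.

\subsection{Proof of Technical Lemmas}
We begin with two elementary inequalities. Potentials of the form in part (ii) were used by \citet{Yang20}.
\begin{lemma}\label{lem:two}
\textnormal{(i)} Let $q\in(0,1)$. For any sequence $(\z_k)$, put
\begin{equation}\label{eq:momentum}
\uu_k=\z_k+(1-q)^2(\z_k-\z_{k-1}),\qquad\sa_k=\z_k-(1-q)\z_{k-1}-q\z^\star.
\end{equation}
Then the following inequality holds, both for these vectors and for their $\x$-components:
\[
2\langle\uu_k-\z_{k+1},\sa_{k+1}\rangle\leq(1-q)\|\sa_k\|^2-\|\sa_{k+1}\|^2-\|\uu_k-\z_{k+1}\|^2+q^3\|\z_k-\z^\star\|^2.
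\]
\textnormal{(ii)} Let $h$ be any differentiable function that is $\nu$-strongly concave in $\y$, and put $\Psi_h(\x,\y)=2\max_{\y'}h(\x,\y')-h(\x,\y)$. For all $\x,\y,\y'$,
\[
h(\x,\y')+\tfrac\nu4\|\y'-\y\|^2\leq\Psi_h(\x,\y)\leq h(\x,\y)+\tfrac1\nu\|\grady h(\x,\y)\|^2.
\]
\end{lemma}
\begin{proof}
For (i), observe that $\sa_{k+1}+(\uu_k-\z_{k+1})=(1-q)\sa_k+q\cdot q(\z_k-\z^\star)$. Take squared norms and use convexity on the right.

For (ii), let $\bar\y$ maximize $h(\x,\cdot)$. Then $\frac\nu4\|\y'-\y\|^2\leq\frac\nu2\|\y'-\bar\y\|^2+\frac\nu2\|\y-\bar\y\|^2\leq2h(\x,\bar\y)-h(\x,\y')-h(\x,\y)$. The second inequality is $h(\x,\bar\y)-h(\x,\y)\leq\|\grady h(\x,\y)\|^2/(2\nu)$.
\end{proof}

\begin{lemma}\label{lem:large}
For $c\geq8\sqrt r$, there is a $c$-solver of cost $O((1+\sqrt{r/c})\log r)$.
\end{lemma}
\begin{proof}
Put $\sigma=c/2$, $\beta=r+c$ and $q=\sqrt{\sigma/(2\beta)}\leq1/2$. Starting from $\z_{-1}=\z_0$, iterate $\z_{k+1}=\uu_k-H(\uu_k)/\beta$, with $\uu_k$ as in~\eqref{eq:momentum}.

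The function $P(\z)=h(\x,\y^\star)-h(\x^\star,\y)$ is $\sigma$-strongly convex and $\beta$-smooth, and its minimum is $P(\z^\star)=0$. Moreover, $\|\grad P(\z)-H(\z)\|\leq\sqrt r\,\|\z-\z^\star\|$. Hence
\[
\grad P(\uu_k)=\beta(\uu_k-\z_{k+1})+\bzeta_k,\qquad\|\bzeta_k\|\leq\tfrac\sigma4\|\uu_k-\z^\star\|.
\]
For every $\z$, smoothness and strong convexity give
\[
P(\z_{k+1})\leq P(\z)+\langle\grad P(\uu_k),\z_{k+1}-\z\rangle+\tfrac\beta2\|\z_{k+1}-\uu_k\|^2-\tfrac\sigma2\|\z-\uu_k\|^2.
\]
Average this over $\z=\z_k$ and $\z=\z^\star$ with weights $1-q$ and $q$, and apply Lemma~\ref{lem:two}(i):
\[
P(\z_{k+1})+\tfrac\beta2\|\sa_{k+1}\|^2\leq(1-q)\big(P(\z_k)+\tfrac\beta2\|\sa_k\|^2\big)+\tfrac{\beta q^3}2\|\z_k-\z^\star\|^2+\langle\bzeta_k,\sa_{k+1}\rangle-\tfrac{q\sigma}2\|\uu_k-\z^\star\|^2.
\]
Since $\sigma=2\beta q^2$, the second term on the right is at most $\frac q2P(\z_k)$. By Young's inequality, the last two terms sum to at most $\frac{\beta q}{16}\|\sa_{k+1}\|^2$. Therefore $V_k=P(\z_k)+(1-\frac q8)\frac\beta2\|\sa_k\|^2$ satisfies $V_{k+1}\leq(1-\frac q2)V_k$. As $V_0\leq\beta\|\z_0-\z^\star\|^2$ and $V_k\geq\frac\sigma2\|\z_k-\z^\star\|^2$, it suffices to take $O(q^{-1}\log r)$ steps.
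\end{proof}

\begin{lemma}\label{lem:middle}
For every $c\geq2$, there is a $c$-solver of cost $O((1+\sqrt{r/c}+r^{3/4}/c)\log^2r)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:large}, we may assume $c<\beta:=8\sqrt r$. Let $\z_{k+1}$ be $\RCal_\beta(\z_k)$ computed to accuracy $\theta=\frac{c-1}{2(\beta+c-1)}$. By Lemma~\ref{lem:large}, this costs $O(r^{1/4}\log^2r)$. By~\eqref{eq:resolvent}, $\|\z_{k+1}-\z^\star\|\leq(1-\theta)\|\z_k-\z^\star\|$. So $O(\sqrt r/c)$ steps suffice.
\end{proof}

\begin{lemma}\label{lem:gap}
If $r\geq10^4\kappa^2$ and $20\kappa\leq c\leq\nu$, there is a $c$-solver of cost $O(\sqrt\kappa\log^3r)$.
\end{lemma}
\begin{proof}
The solver applies $\RCal_\nu$ a total of $n_1=\lceil\log_{3/2}(10r)\rceil$ times, and then takes one step $\z\mapsto\z-H(\z)/c$. We first analyze it with exact resolvents.

Put $\rho=\|\z_0-\z^\star\|$ and $\varsigma=\sqrt r/\nu=\kappa/\sqrt r\leq1/100$. By~\eqref{eq:resolvent}, the resolvent iterates stay within distance $\rho$ of $\z^\star$. For any such $\z$, strong concavity gives $\nu\|\y-\y^\star\|\leq\|\grady h(\x^\star,\y)\|\leq\|\grady h(\z)\|+\sqrt r\rho$. Since $1+\varsigma\sqrt r=1+\kappa\leq c/10$, it follows that
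\begin{equation}\label{eq:slow}
\|\y-\y^\star\|\leq\tfrac1\nu\|\grady h(\z)\|+\varsigma\rho,\qquad
\|\gradx h(\z)-c(\x-\x^\star)\|\leq\tfrac{c\rho}{10}+\varsigma\|\grady h(\z)\|.
\end{equation}
Let $\z'=\RCal_\nu(\z)$, so that $\grady h(\z')=\nu(\y'-\y)$ and $\gradx h(\z')=\nu(\x-\x')$. Strong concavity gives $2\nu\|\y'-\y\|\leq\|\grady h(\x',\y)\|$. Hence, using~\eqref{eq:slow} at $\z'$,
\[
2\|\grady h(\z')\|\leq\|\grady h(\z)\|+\varsigma\|\gradx h(\z')\|\leq\|\grady h(\z)\|+2\varsigma c\rho+\varsigma^2\|\grady h(\z')\|.
\]
Thus $\|\grady h(\z')\|\leq\frac23\|\grady h(\z)\|+\frac43\varsigma c\rho$. Initially $\|\grady h\|\leq2r\rho$, so after $n_1$ steps $\|\grady h\|\leq\rho/5+4\varsigma c\rho\leq c\rho/20$. By~\eqref{eq:slow}, both components of $\z-H(\z)/c-\z^\star$ then have norm at most $0.11\rho$. The exact procedure therefore ends within $\rho/4$ of $\z^\star$.

Now compute each resolvent to accuracy $r^{-3}$. Since $\nu\geq8\sqrt r$, Lemma~\ref{lem:large} does this at cost $O(\sqrt\kappa\log^2r)$. By nonexpansiveness, the accumulated error is at most $((1+r^{-3})^{n_1}-1)\rho\leq2r^{-2}\rho$. The last step is $\z\mapsto\w-F(\z)/c$, which is $r$-Lipschitz, so the output changes by less than $\rho/4$.
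\end{proof}

\begin{lemma}\label{lem:halve}
There is a $2$-solver, which we call \textnormal{\textsc{Halve}}, of cost $O(\Gamma_r\log^5r)$.
\end{lemma}
\begin{proof}
Let $c=2$, $\beta=\min\{\nu/10,20\kappa\}\geq2$ and $q=(2\beta)^{-1/2}\leq1/2$. Start from $\z_{-1}=\z_0$ and define $\uu_k$ by~\eqref{eq:momentum}. Let $\z_{k+1}$ be $\RCal_\beta(\uu_k)$ computed to an accuracy $\theta$ chosen below. Since $r+2+\beta\leq2r$,
\[
H(\z_{k+1})=\beta(\uu_k-\z_{k+1})+\bzeta_k,\qquad\|\bzeta_k\|\leq2r\theta\|\uu_k-\z^\star\|.
\]
Put $\dd_k=\y_{k+1}-\y_k$ and $E_k=\Psi_h(\z_k)-h(\z^\star)$. Lemma~\ref{lem:two}(ii) with $\y'=\y^\star$ gives $E_k\geq\frac12\|\z_k-\z^\star\|^2$. The same lemma and convexity in $\x$ give
\begin{align*}
h(\z_{k+1})+\langle\gradx h(\z_{k+1}),\x_k-\x_{k+1}\rangle&\leq h(\x_k,\y_{k+1})\leq h(\z^\star)+E_k-\tfrac\nu4\|\dd_k\|^2,\\
h(\z_{k+1})+\langle\gradx h(\z_{k+1}),\x^\star-\x_{k+1}\rangle&\leq h(\x^\star,\y_{k+1})\leq h(\z^\star).
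\end{align*}
Average these with weights $1-q$ and $q$, and use the upper bound in Lemma~\ref{lem:two}(ii):
\begin{equation}\label{eq:E}
E_{k+1}\leq(1-q)E_k+\langle\gradx h(\z_{k+1}),\sa^\x_{k+1}\rangle-\tfrac\nu8\|\dd_k\|^2+\tfrac1\nu\|\grady h(\z_{k+1})\|^2.
\end{equation}
By Lemma~\ref{lem:two}(i), the bound $\frac{\beta q^3}2\|\x_k-\x^\star\|^2\leq\frac q2E_k$, and Young's inequality,
\[
\langle\gradx h(\z_{k+1}),\sa^\x_{k+1}\rangle\leq\tfrac\beta2\big((1-q)\|\sa^\x_k\|^2-(1-\tfrac q8)\|\sa^\x_{k+1}\|^2\big)+\tfrac q2E_k+4\|\bzeta_k\|^2.
\]
The $\y$-component of $\z_{k+1}-\uu_k$ is $\dd_k-(1-q)^2\dd_{k-1}$, and $\beta\leq\nu/10$. Hence
\[
\tfrac1\nu\|\grady h(\z_{k+1})\|^2\leq0.03\,\nu\big(\|\dd_k\|^2+\|\dd_{k-1}\|^2\big)+\|\bzeta_k\|^2.
\]
Substituting both bounds into~\eqref{eq:E} shows that
\[
V_k=E_k+(1-\tfrac q8)\tfrac\beta2\|\sa^\x_k\|^2+0.09\,\nu\|\dd_{k-1}\|^2
\]
satisfies $V_{k+1}\leq(1-\frac q2)V_k+5\|\bzeta_k\|^2$.

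Since $\|\x_k-\x_{k-1}\|\leq2\|\sa_k^\x\|+\|\x_k-\x^\star\|$, we have $\|\uu_k-\z^\star\|^2\leq CV_k$. Take $\theta$ to be a sufficiently small absolute multiple of $r^{-2}$. Then $V_{k+1}\leq(1-\frac q4)V_k$. As $V_0\leq Cr^2\|\z_0-\z^\star\|^2$, it suffices to take $O(\sqrt\beta\log r)$ steps, each with $O(\log r)$ calls to a $(2+\beta)$-solver.

If $r\geq10^4\kappa^2$, then $\beta=20\kappa$, and Lemma~\ref{lem:gap} gives total cost $O(\kappa\log^5r)$. Otherwise $\beta=\Theta(\nu)$, and Lemma~\ref{lem:middle} gives total cost $O((\sqrt r+r^{3/4}\nu^{-1/2})\log^4r)=O(\Gamma_r\log^4r)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
The cost of a stage follows from Lemma~\ref{lem:halve}. Let $\z_k$ now denote the iterates of Algorithm~\ref{alg:main}, and put $a_k=\|\x_{k+1}-\x_k\|$ and $b_k=\|\y_{k+1}-\y_k\|$. Let $\bar\z$ solve $F(\bar\z)+2(\bar\z-\z_k)=0$. Then $\|\z_{k+1}-\bar\z\|\leq\|\z_k-\bar\z\|/(2r^2)$, so $\|\z_{k+1}-\bar\z\|\leq\|\z_{k+1}-\z_k\|/(2r^2-1)$. Consequently,
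\begin{equation}\label{eq:outer}
F(\z_{k+1})=-2(\z_{k+1}-\z_k)+\bzeta_k,\qquad\|\bzeta_k\|^2\leq(a_k^2+b_k^2)/r^2.
\end{equation}
Since $g(\cdot,\y_{k+1})$ is $1$-smooth, $g(\z_{k+1})\leq g(\x_k,\y_{k+1})-\frac32a_k^2+\|\bzeta_k\|a_k$. Applying both inequalities of Lemma~\ref{lem:two}(ii) to $g$, and using $r\geq\nu\geq20$, we get
\[
\Psi_g(\z_{k+1})\leq\Psi_g(\z_k)-\tfrac\nu4b_k^2-\tfrac32a_k^2+\|\bzeta_k\|a_k+\tfrac1\nu\big(8b_k^2+2\|\bzeta_k\|^2\big)\leq\Psi_g(\z_k)-a_k^2-\tfrac\nu8b_k^2.
\]
We have $\Psi_g\geq\inf\Phi$ and $\Psi_g(0)-\inf\Phi\leq\Delta$. Summing over $k$ and using~\eqref{eq:outer} gives
\begin{equation}\label{eq:sum}
\sum_{k\geq1}\big(\|\gradx g(\z_k)\|^2+\nu\|\grady g(\z_k)\|^2\big)\leq C\Delta.
\end{equation}
By Lemma~\ref{lem:basic}, $\|\grad\Phi(\x)\|\leq\|\gradx g(\z)\|+\frac{\sqrt r}\nu\|\grady g(\z)\|$. Since $r/\nu^3=\kappa^3/r^2$, we obtain $\sum_{k\geq1}\|\grad\Phi(\x_k)\|^2\leq CA_r^2\Delta$.

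For the Moreau envelope, let $t=\|\x-\hat\x\|$. Then
\[
\Phi(\x)-t^2\geq\Phi(\hat\x)\geq g(\hat\x,\y)\geq g(\z)-t\|\gradx g(\z)\|-\tfrac12t^2.
\]
Together with $\Phi(\x)-g(\z)\leq\|\grady g(\z)\|^2/(2\nu)$, this gives $t^2\leq4\|\gradx g(\z)\|^2+\frac2\nu\|\grady g(\z)\|^2$. The remaining claim follows from $\|\grad\Phi_{1/2}(\x)\|=2t$ and~\eqref{eq:sum}. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\subsection{Setup and Choice of Parameters}
We build the hard instance in normalized variables and rescale it at the end. In this appendix $\nu$ is a free parameter with $\nu_0\leq\nu\leq r/4$, where $\nu_0\geq5$ is a large absolute constant. For an integer $T\geq2$, put
\[
N=\big\lfloor\min\{r^{3/4}\nu^{-1/2},\ r/\nu\}\big\rfloor\geq2,\qquad K=(T-1)N,\qquad B=\frac{\sqrt r}{3\nu^{3/2}}.
\]
Write $\Phi_g(\cdot)=\max_\y g(\cdot,\y)$. Call a smooth function $g$ \emph{admissible} if its initial gap, as defined in Assumption~\ref{ass:main}, is at most $C_0T$ and
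\[
\|\grad^2_{\x\x}g\|\leq C_0,\qquad\|\grad^2_{\x\y}g\|\leq C_0\sqrt r,\qquad-C_0rI\preceq\grad^2_{\y\y}g\preceq-\tfrac\nu2I.
\]
\begin{proposition}\label{prop:hard}
There are absolute constants $C_0\geq1$, $\nu_0$ and $c_1>0$ for which the following statements hold. In each, the conclusion holds with probability at least $0.9$, for every ratio-$1$ method for $g$ and all $t\leq K$.
\begin{enumerate}
\item[\textnormal{(a)}] There is an admissible $g$ such that $\|\grad\Phi_g(\hat\x)\|>c_1$ whenever $\|\hat\x-\x_t\|\leq c_1$.
\item[\textnormal{(b)}] If $B\geq1$, there is an admissible $g$ such that $\|\grad\Phi_g(\x_t)\|>c_1B/\log^2(2B)$.
\end{enumerate}
\end{proposition}
The construction has one more integer parameter. We take $k=10$ for (a) and $k=\max\{10,\lceil2\log_2B\rceil\}$ for (b), and we put $\alpha=k^{-2}$. No constant $C$ below depends on $k,r,\nu,T$ or $n_0$. Define
\[
\Sigma=\begin{cases}[\alpha,r]\cup\{\nu+it:|t|\leq\sqrt r\}&\text{if }\nu\leq2\sqrt r,\\ [\alpha,r/\nu]\cup[\nu,r]&\text{if }\nu>2\sqrt r,\end{cases}
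\qquad W(\lambda)=\max\{1,|\lambda|/2\}^k.
\]

\subsection{Proof of Technical Lemmas}
The first lemma is the dual form of a weighted Bernstein--Walsh inequality.
\begin{lemma}\label{lem:quadrature}
There are finitely many $\lambda_j\in\Sigma$ and nonzero $w_j\in\mathbb C$ such that $\sum_j|w_j|W(\lambda_j)\leq e^6$ and
\[
\sum_j\re\big(w_jP(\lambda_j)\big)=P(0)\qquad\text{for every real polynomial $P$ of degree at most $N$}.
\]
\end{lemma}
\begin{proof}
For $0<a\leq b/4$ and $s\in\mathbb C\setminus[a,b]$, define $\chi_{a,b}(s)=(1-u)/(1+u)$, where $u=\sqrt{(a-s)/(b-s)}$ is the principal root. This function is holomorphic. Since $\re u>0$ and $\chi_{a,b}=(1-u^2)/(1+u)^2$,
\begin{equation}\label{eq:chi}
|\chi_{a,b}(s)|\leq\min\Big\{1,\ \frac b{|s-b|}\Big\},\qquad\chi_{a,b}(0)=\frac{1-\sqrt{a/b}}{1+\sqrt{a/b}}\geq e^{-3\sqrt{a/b}}.
\end{equation}
We construct a holomorphic function $t$ on $\mathbb C\setminus\Sigma$ with three properties: $t(0)=0$; $t(s)/s\to1$ at infinity; and $t$ omits the interval $[a,b]=[t(\alpha),t(r)]$, where $0<a/b\leq N^{-2}$.

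If $\nu\leq2\sqrt r$, take
\[
t(s)=(s-\nu)\sqrt{1+r/(s-\nu)^2}+\sqrt{\nu^2+r}.
\]
The principal root is holomorphic off the vertical segment of $\Sigma$. If $t(s)$ is real, then $(s-\nu)^2\geq-r$, so $s$ is real or lies on that segment. Also, $t$ is increasing on $\br\setminus\{\nu\}$. Hence $t$ omits $[a,b]$. We have $0<a\leq\nu\alpha/\sqrt r$ and $b\geq r$, so $a/b\leq\nu r^{-3/2}\leq N^{-2}$.

If $\nu>2\sqrt r$, put $\rho=r/\nu\in[4,\nu)$ and take
\[
t(s)=\frac{s(s-\nu)}{s-\rho}=s-(\nu-\rho)-\frac{\rho(\nu-\rho)}{s-\rho}.
\]
This function is real only for real $s$. It is increasing on each side of $\rho$ and negative on $(\rho,\nu)$. Hence it omits $[a,b]$. We have $0<a\leq\nu/(2\rho)$ and $b\geq r/2$, so $a/b\leq\rho^{-2}\leq N^{-2}$.

Now let $\deg P\leq N$. The function $P(s)\,\chi_{a,b}(t(s))^N\chi_{\alpha,1}(s)^k$ is holomorphic on $\mathbb C\setminus\Sigma$ and tends to zero at infinity. By~\eqref{eq:chi}, $|\chi_{\alpha,1}(s)|^k\leq1/W(s)$, and each of the two powers is at least $e^{-3}$ at $s=0$. The maximum principle gives
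\[
|P(0)|\leq e^6\max_{\lambda\in\Sigma}|P(\lambda)|/W(\lambda).
\]
On the space of real polynomials of degree at most $N$, the functionals $P\mapsto\re(\zeta P(\lambda))/W(\lambda)$ with $|\zeta|=1$ and $\lambda\in\Sigma$ form a compact set. By the last inequality and the separation theorem, $P\mapsto e^{-6}P(0)$ is a finite convex combination of them.
\end{proof}

Next we realize these points as eigenvalues of a quadratic game. Let $J$ be the diagonal matrix with entry $+1$ on $\x$-coordinates and $-1$ on $\y$-coordinates.
\begin{lemma}\label{lem:delay}
There are a quadratic form $Q$ on some $\br^d$, with field matrix $M=J\grad^2Q$, vectors $\p,\q\in\br^d$, and a set of $\x$-coordinates called \emph{slow}, with the following properties. The remaining coordinates are called \emph{fast}.
\begin{enumerate}
\item $\alpha I\preceq\grad^2_{\x\x}Q\preceq4I$, $\ \|\grad^2_{\x\y}Q\|\leq3\sqrt r$, and $-2rI\preceq\grad^2_{\y\y}Q\preceq-\nu I$.
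\item $M=M_{\rm slow}\oplus M_{\rm fast}$, where $\|M_{\rm slow}^{-1}\|\leq1/\alpha$ and $\|M_{\rm fast}^{-1}\|\leq1$.
\item $\p$ is supported on $\x$-coordinates, $\|\p\|\geq1$, and $\|\p\|,\|\q\|,\|M^{-1}\q\|\leq C$. The fast parts of $\p$ and $\q$ have norm at most $C2^{-k/2}$.
\item $\p^\top M^i\q=0$ for $0\leq i<N$, while $\p^\top M^{-1}\q=\q^\top JM^{-1}\p=1$ and $\p^\top M^{-1}\p\geq1/8$.
\end{enumerate}
\end{lemma}
\begin{proof}
The form $Q$ is a direct sum, with one block for each $\lambda=\lambda_j$ from Lemma~\ref{lem:quadrature}. If $\lambda\in[\alpha,4]$, the block is $\lambda x^2/2$ on one slow coordinate, and we put $\vv_j=1$. Otherwise $|\lambda|>4$, and the block is $x^2/2+bxy-cy^2/2$, where
\[
c=\begin{cases}2\nu-1&\text{if }\lambda\notin\br,\\ \max\{\nu,\lambda+1\}&\text{if }\lambda\in\br,\end{cases}\qquad b=\sqrt{(\lambda-1)(c-\lambda)}>0.
\]
For nonreal $\lambda$, we have $b=|\lambda-1|\leq3\sqrt r$. For real $\lambda\geq\nu-1$, we have $b^2\leq r$. For real $\lambda<\nu-1$, we have $b^2\leq\lambda\nu\leq4r$ in both cases of the definition of $\Sigma$. This proves item 1.

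The field matrix $\left(\begin{smallmatrix}1&b\\-b&c\end{smallmatrix}\right)$ of a fast block has symmetric part at least $I$, which proves item 2. It has eigenvalue $\lambda$ with eigenvector $\vv_j=(1,(\lambda-1)/b)$, and $\|\vv_j\|^2\leq|\lambda|$.

In block $j$, let $\p$ have $x$-coordinate $|w_j|^{1/2}$, and let $\q$ equal $|w_j|^{-1/2}\re(w_j\lambda_j\vv_j)$. For every integer $i$, the $j$th block of $M^i\q$ is $|w_j|^{-1/2}\re(w_j\lambda_j^{i+1}\vv_j)$. Hence $\p^\top M^i\q=\sum_j\re(w_j\lambda_j^{i+1})$, which is $0$ for $0\leq i<N$ and $1$ for $i=-1$. Since $JM^{-1}$ is symmetric and $J\p=\p$, we also have $\q^\top JM^{-1}\p=1$.

For $|\lambda|>4$ we have $|\lambda|^3\leq64\cdot2^{-k}W(\lambda)$. Together with $1\leq\sum_j|w_j|\leq\sum_j|w_j|W(\lambda_j)\leq e^6$, this gives item 3. Finally, the fast blocks carry total weight $\sum|w_j|\leq e^62^{-k}\leq1/2$, so the slow blocks carry weight at least $1/2$. The fast blocks contribute nonnegative amounts to $\p^\top M^{-1}\p$, and the slow blocks contribute $\sum|w_j|/\lambda_j\geq1/8$.
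\end{proof}

\paragraph{The chain.} Let $R$ be an absolute constant with $R\geq|\q^\top JM^{-1}\q|+7$. Fix smooth, bounded, nonnegative and nondecreasing functions $\psi$ and $\varphi$ with bounded first and second derivatives, such that
\[
\psi=0\text{ on }(-\infty,0],\qquad\psi=1\text{ on }[\tfrac12,\infty),\qquad\varphi'\leq1,\qquad\varphi'=1\text{ on }[-R,R].
\]
Let $c_0\in(0,1)$ be a small absolute constant; the constants $C$ do not depend on it. Put
\[
\vartheta=c_0\alpha2^{-k/2},\qquad\delta=\vartheta/(2\|\p\|).
\]
The variable is $Z=(Z_1,\ldots,Z_T)$ with $Z_i\in\br^{d\times n_0}$. Let $X_i$ be $Z_i$ with its $\y$-rows set to zero, and let $Q(Z_i)$ be the sum of $Q$ over the columns of $Z_i$. Define $b_0=1$ and
\[
a_i=\q^\top JZ_i\om,\qquad b_i=\p^\top X_i\om-\vartheta\sqrt{1+\|X_i\|^2},\qquad
g_0(Z)=\sum_{i=1}^T\big(Q(Z_i)-\psi(b_{i-1})\varphi(a_i)\big).
\]
The term with $\vartheta$ prevents a method from making $b_i$ positive by using a huge multiple of a Gaussian vector.

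Each product $\psi(b_{i-1})\varphi(a_i)$ has Hessian of norm at most $C$ and involves two consecutive blocks. Their sum therefore has Hessian of norm at most $C$. We also have $\Phi_{g_0}(0)\leq0$, $g_0(0)=-\varphi(0)$ and $\Phi_{g_0}(\x)\geq g_0(\x,0)\geq-CT$. Thus $g_0$ is admissible for suitable $C_0$ and $\nu_0$.

The field $F=J\grad g_0$ has blocks
\begin{equation}\label{eq:chainfield}
F_i=MZ_i-\sigma_i\,\q\om^\top-\tau_i\Big(\p\om^\top-\frac{\vartheta X_i}{\sqrt{1+\|X_i\|^2}}\Big),
\end{equation}
where $\sigma_i=\psi(b_{i-1})\varphi'(a_i)\in[0,1]$, $\tau_i=\psi'(b_i)\varphi(a_{i+1})\in[0,C]$ for $i<T$, and $\tau_T=0$.

\begin{lemma}\label{lem:barrier}
Suppose that $\|F(Z)\|\leq c_02^{k/2}$ and that the slow rows of $F(Z)$ satisfy $\|F_{\rm slow}(Z)\om\|\leq c_0\alpha$. If $c_0$ is small enough, then $b_T\geq1/2$ and $\|Z_T\|\leq C2^{k/2}/\alpha$.
\end{lemma}
\begin{proof}
Solve~\eqref{eq:chainfield} for $Z_i$. Since $\|M^{-1}\|\leq1/\alpha$, we get $\|Z_i\|\leq C2^{k/2}/\alpha$. By items 2 and 3 of Lemma~\ref{lem:delay}, both $|\p^\top M^{-1}F_i\om|$ and $|\q^\top JM^{-1}F_i\om|$ are at most
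\[
C\big(\|F_{\rm slow}\om\|/\alpha+2^{-k/2}\|F\|\big)\leq Cc_0.
\]
The terms involving $\vartheta$ are also at most $Cc_0$. For small $c_0$, item 4 therefore gives
\[
\big|b_i-\sigma_i-\tau_i\,\p^\top M^{-1}\p\big|\leq\tfrac14,\qquad\big|a_i-\sigma_i\,\q^\top JM^{-1}\q-\tau_i\big|\leq\tfrac14.
\]
Suppose that $b_{i-1}\geq1/2$ and $b_i<1/2$. The first inequality gives $\tau_i\leq6$, and the second then gives $|a_i|\leq R$. Hence $\sigma_i=1$, so $b_i\geq3/4$, a contradiction. Since $b_0=1$, all $b_i$ are at least $1/2$.
\end{proof}

\begin{lemma}\label{lem:progress}
Assume $\|P_\ECal\om\|\leq\delta$. Let $Z^{(t)}\in\spn\{F(Z^{(s)}):s<t\}+[\ECal]$ for $0\leq t\leq K$. Then $Z_T^{(t)}\in[\ECal]$ and $b_T(Z^{(t)})\leq0$ for all $t\leq K$.
\end{lemma}
\begin{proof}
Let $\KCal_j=\spn\{M^i\q:0\leq i<j\}$. We first claim that
\begin{equation}\label{eq:closed}
Z_l\in\KCal_N\om^\top+[\ECal]\quad\Longrightarrow\quad b_l\leq0.
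\end{equation}
Indeed, $X_l=\vv\om^\top+Y$ with $\p^\top\vv=0$ and $Y\in[\ECal]$. We have $\|Y\om\|\leq\delta\|Y\|$ and $\|X_l\|\geq\|Y(I-\om\om^\top)\|\geq\|Y\|/2$. Hence $\p^\top X_l\om\leq2\delta\|\p\|\|X_l\|=\vartheta\|X_l\|$, which proves~\eqref{eq:closed}.

For $t=iN+j\leq K$ with $0\leq j<N$, let $\WCal_t$ be the subspace on which $Z_1,\ldots,Z_i$ are arbitrary, $Z_{i+1}\in\KCal_j\om^\top+[\ECal]$, and all later blocks lie in $[\ECal]$. These subspaces increase with $t$ and contain $[\ECal]$. On $\WCal_t$, \eqref{eq:closed} gives $\tau_l=0$ for $l\geq i+1$ and $\sigma_l=0$ for $l\geq i+2$. By~\eqref{eq:chainfield}, $F(\WCal_t)\subseteq\WCal_{t+1}$ for $t<K$. Induction gives $Z^{(t)}\in\WCal_t\subseteq\WCal_K$, and the last block of $\WCal_K$ lies in $[\ECal]$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:hard}}
In both parts, choose $n_0$ by Lemma~\ref{lem:rows}, so that $\|P_\ECal\om\|\leq\delta$ with probability at least $0.9$. We work on this event.

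\paragraph{Part (a).} Take $g=g_0$ and $k=10$. Suppose that $\|\hat\x-\x_t\|\leq c_1$ and $\|\grad\Phi_g(\hat\x)\|\leq c_1$, where $c_1\leq c_0\alpha$. At $\hat\x$ and its best response, the field equals $(\grad\Phi_g(\hat\x),0)$. Lemma~\ref{lem:barrier} gives $b_T\geq1/2$ there. But $b_T$ is a $C$-Lipschitz function of $\x$ alone, and $b_T\leq0$ at $\x_t$ by Lemma~\ref{lem:progress}. This is impossible for small $c_1$.

\paragraph{Part (b): the instance.} Split $Z=(\uu,\w)$ into its slow rows $\uu$ and its fast rows $\w$. Introduce minimizing variables $\x',\x''$ and maximizing variables $\y',\y''$, each with the shape of $\uu$. Put $\theta=\nu^{-1/2}$ and $\gamma=\sqrt{1+\theta^2}\leq3/2$, and define the hyperbolic rotation
\[
\uu=\gamma\x'-\theta\y',\qquad\vv=\gamma\y'-\theta\x',\qquad\text{so that}\qquad\x'=\gamma\uu+\theta\vv.
\]
As a function of $(\x',\x'',\y',\y'',\w)$, let
\[
g=g_0(\uu,\w)+Q_1(\vv,\x'',\y''),\qquad Q_1=-\nu\|\vv-\y''\|^2-\nu\|\y''\|^2+\sqrt r\,\langle\x'',\y''\rangle.
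\]

We check that $g$ is admissible. The function $g_0$ is the fast part of $\sum_iQ(Z_i)$, which depends only on $\w$, plus a function with Hessian of norm at most $C$. This remains true after substituting for $\uu$. The Hessian of $Q_1$ has $\x\x$-block of norm $2\nu\theta^2=2$, $\x\y$-block of norm at most $C\sqrt r$, and $\y\y$-block of norm at most $C\nu$. The last block is at most $-\frac{2\nu}3I$, because
\[
\|\gamma\y'-\y''\|^2+\|\y''\|^2\geq\tfrac13\big(\|\y'\|^2+\|\y''\|^2\big).
\]
This gives the Hessian bounds for suitable $C_0$ and $\nu_0$. Choosing $\y'=\theta\x'/\gamma$ and setting the other maximizing variables to zero shows that $\Phi_g\geq-CT$. When all minimizing variables vanish, $g\leq(2\theta^2-\nu/3)\|\y'\|^2\leq0$, so $\Phi_g(0)\leq0$. Finally, $g(0)=-\varphi(0)$.

\paragraph{Part (b): the iterates.} The $\x'$- and $\y'$-components of the field of $g$ are
\[
\gamma\grad_\uu g_0-\theta\grad_\vv Q_1\qquad\text{and}\qquad\theta\grad_\uu g_0-\gamma\grad_\vv Q_1.
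\]
Since $\gamma^2-\theta^2=1$, the corresponding $\uu$- and $\vv$-components are $\grad_\uu g_0$ and $-\grad_\vv Q_1$. In these coordinates, the field is therefore the direct sum of the field of $g_0$ on $(\uu,\w)$ and a linear field on $(\vv,\x'',\y'')$. Both this linear field and the change of coordinates preserve $[\ECal]$. So for $t\leq K$, the components $\vv,\x'',\y''$ of $\z_t$ lie in $[\ECal]$. By Lemma~\ref{lem:progress}, so do the last blocks $\uu_T$ and $\w_T$. In particular, at $\z_t$,
\begin{equation}\label{eq:inE}
\x'',\ \x'_T,\ \w_T\in[\ECal].
\end{equation}

\paragraph{Part (b): the gradient.} Keep the minimizing variables at $\x_t$, and replace the maximizing variables by the best response. All quantities below are evaluated at this new point. Put $G=\|\grad\Phi_g(\x_t)\|$ and $D=\grad_\uu g_0$. Stationarity in $\y'$ gives $-2\nu(\vv-\y'')=\grad_\vv Q_1=\theta D/\gamma$. Stationarity in $\y''$ then gives
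\begin{equation}\label{eq:response}
\y''=\frac{\sqrt r}{2\nu}\x''-\frac\theta{2\nu\gamma}D,\qquad\vv=\frac{\sqrt r}{2\nu}\x''-\frac\theta{\nu\gamma}D.
\end{equation}
Consequently,
\[
\grad_{\x'}\Phi_g=\frac D\gamma,\qquad\grad_{\x''}\Phi_g=\sqrt r\,\y''=\frac r{2\nu}\x''-\frac{\sqrt r}{2\gamma\nu^{3/2}}D.
\]
The first identity shows that the field $F$ of $g_0$ at $(\uu,\w)$ satisfies $\|F\|\leq2G$. Its slow part is $D$.

Let $\om^\perp=\om-P_\ECal\om$. By~\eqref{eq:inE}, $\x''\om^\perp=0$, so the second identity gives $\|D\om^\perp\|\leq G/B$. Since $\delta\leq2^{-k/2}/2\leq1/(2B)$,
\[
\|D\om\|\leq G/B+2\delta G\leq2G/B.
\]
Suppose that $G\leq c_0\alpha B/2$. Because $B\leq2^{k/2}$, both hypotheses of Lemma~\ref{lem:barrier} hold. Hence $b_T\geq1/2$ and $\|Z_T\|\leq C2^{k/2}/\alpha$.

On the other hand, the fast rows of $X_T$ lie in $[\ECal]$ by~\eqref{eq:inE}. By~\eqref{eq:inE} and~\eqref{eq:response}, its slow rows satisfy
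\[
\uu_T=\frac{\x'_T-\theta\vv_T}\gamma\in[\ECal]+\frac{\theta^2}{\nu\gamma^2}D_T.
\]
Thus $\|X_T\om^\perp\|\leq\|D\om^\perp\|\leq c_0$, and
\[
b_T\leq\|\p\|\big(\|X_T\om^\perp\|+\delta\|Z_T\|\big)\leq Cc_0.
\]
For small $c_0$ this contradicts $b_T\geq1/2$. We conclude that $G>c_0B/(2k^2)$. Since $k\leq C\log(2B)$, part (b) follows. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
Let $C_1=\max\{6C_0,4\nu_0\}$, $\kappa_0=4C_1$ and $\nu=C_1r/\kappa$. Then $\nu_0\leq\nu\leq r/4$, and
\[
N\geq\frac{\Gamma_r}{2C_1},\qquad B=\frac{\kappa^{3/2}}{3C_1^{3/2}r}.
\]
Take $g$ from either part of Proposition~\ref{prop:hard}, and let $G_0$ be the corresponding lower bound on the gradient. In both cases $G_0$ is at least a positive absolute constant. Define
\[
f(\x,\y)=\frac{\ell s^2}{3C_0}\,g\Big(\frac\x s,\frac\y{s\sqrt r}\Big),\qquad s=\frac{3C_0\epsilon}{\ell G_0},\qquad T=\Big\lfloor\frac{G_0^2\ell\Delta}{3C_0^2\epsilon^2}\Big\rfloor.
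\]
If $c_\star$ is small enough, then $T\geq2$.

Each block of $\grad^2f$ has norm at most $\ell/3$, so $f$ is $\ell$-smooth. Its modulus of strong concavity is at least $\ell\nu/(6C_0r)\geq\mu$, and its initial gap is at most $\ell s^2T/3\leq\Delta$. So $f$ satisfies Assumption~\ref{ass:main}. The change of variables turns ratio-$r$ methods for $f$ into ratio-$1$ methods for $g$, and $\grad\Phi(\x)=(\epsilon/G_0)\grad\Phi_g(\x/s)$.

Use part (a) first, with $G_0=c_1$. If $\x_t$ is $\epsilon$-stationary in either sense, Lemma~\ref{lem:basic} provides a point $\hat\x$ with $\|\grad\Phi(\hat\x)\|\leq\epsilon$ and $\|\hat\x-\x_t\|\leq\epsilon/(2\ell)\leq sc_1$. With probability at least $0.9$, this cannot happen for $t\leq K$. Thus both complexities exceed
\[
K=(T-1)N=\Omega(\Gamma_r\ell\Delta\epsilon^{-2}).
\]
This proves the bound on $\widehat N_r(\epsilon)$. It also proves the bound on $N_r(\epsilon)$ when $B<1$, because $A_r$ is then at most an absolute constant.

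If $B\geq1$, then $B=\Theta(A_r)$, and we use part (b) with $G_0=c_1B/\log^2(2B)$. It gives
\[
N_r(\epsilon)>(T-1)N=\Omega\Big(\frac{\Gamma_rA_r^2}{\log^4(2A_r)}\cdot\frac{\ell\Delta}{\epsilon^2}\Big),
\]
as claimed. \qed

\end{document}
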